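# Topographic lattices of convex cells carry only (2/d) log N + O(1) bits for worst-case input signals

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines how much output entropy can be guaranteed for a topographic map whose quantization regions are the cells of a $d$-dimensional rectangular lattice of $N=n^d$ neurons in $\mathbb R^d$ ($d\ge2$, $n\ge6$). If every cell is a convex polytope with the face structure of a cube, the best untangled map for the worst input density carries $2\log_2(dn)$ bits, up to an absolute additive constant. For fixed $d$, this is asymptotically a fraction $2/d$ of the $\log_2N$ bits at which maximum entropy learning aims. If $W\le N$ cells may be warped, the answer is $\log_2(n^2+W)$, up to a constant depending on $d$. For convex lattices and $d\ge3$, the loss already occurs for about $n^2\log n$ randomly placed clusters of width $1/N$. The upper bounds do not depend on the learning rule.

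## 1 Introduction

The use of information theory for building topographic maps goes back to Linsker (1989). For scalar inputs the goal is easily described: the output entropy is maximal when the quantization intervals are equiprobable, and a simple boundary adaptation rule finds them (Van Hulle and Martinez, 1993). Van Hulle (1997) carried this idea to $d$ dimensions with the Maximum Entropy learning Rule (MER), in which the weight vectors are the *corners* of the quantization regions. He argued that, whatever the input distribution, the lattice untangles and its $N$ neurons become equiprobable for large $N$, so that the map conveys $\log N$ bits. His later kernel-based rule uses overlapping receptive fields instead (Van Hulle, 1998).

Before asking whether a rule finds such a lattice, one may ask whether the lattice exists. Three lines of work bear on this question: 1) convex equipartitions, which exist in every dimension, even for $d$ measures at once, but have no prescribed adjacencies (Soberón, 2012); 2) table cartograms, which show that a planar grid of convex quadrilaterals can be given any prescribed areas (Evans *et al.*, 2018); and 3) discrete conjugate nets, *i.e.* lattices with planar faces, which are determined by two-dimensional initial data (Doliwa and Santini, 1997) and can be described by minors of a matrix (Bobenko and Schief, 2015). The third line suggests that *exact* equiprobability is overdetermined for $d\ge3$, but it does not say how much entropy is lost. We know of no earlier bound that excludes $\log N-O(1)$ bits for all inputs.

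We show here that lattices of convex cells lose a fraction $1-2/d$ of the entropy in the worst case, and we give matching constructions. We also determine how many cells must be warped to recover any given part of the loss.

## 2 Entropy Limit of a Lattice

Let $A=\{0,\dots,n-1\}^d$, with $d\ge2$, $n\ge6$ and $N=n^d$. Neuron $i\in A$ has a weight vector $\mathbf w_i\in\mathbb R^d$, and $\mathbf w$ denotes the list of all weights. Logarithms are to base 2. Constants implied by $O(\cdot)$ depend on $d$ only.

A *cell* is a unit cube of $A$ together with its $2^d$ weights. Its granular region is the image of the cube under multilinear interpolation of the weights. We call the cell *convex* if its weights are the vertices of a convex $d$-polytope whose faces correspond to those of the cube. Its region is then this polytope, since the interpolation maps each face into the corresponding face. Every other cell, including a collapsed one, is called *warped*. A lattice is convex if all its cells are. Convex cells are the direct analogue of convex quadrilaterals in the plane.

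The overload regions are obtained by prolonging the links at the border. There is one for each border cell and each non-empty set of its border facets. For a convex cell, we take its $2d$ facet inequalities, reverse those of the chosen facets, and drop those of the opposite facets. For a warped cell, we sweep the face common to the chosen facets along the outward partial derivatives of the interpolation. Altogether there are $Q=(n+1)^d$ regions $H_j(\mathbf w)$. The lattice is *untangled* if the interpolation is one-to-one and the regions have disjoint interiors.

The output $\mathbf y(\mathbf v)$ is the list of regions containing the input $\mathbf v$, and $I(\mathbf y)$ is its entropy. For an untangled lattice and an input with a density, $\mathbf y$ is almost surely equivalent to the vector of binary neural activities. Define
$$C(d,n,W)=\inf_p\ \sup_{\mathbf w}\ I(\mathbf y),\tag{1}$$
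where $p$ ranges over input densities and $\mathbf w$ over untangled lattices with at most $W$ warped cells. The lattice may be chosen with full knowledge of $p$.

Our main result is that
$$2\log(dn)-7\ \le\ C(d,n,0)\ \le\ 2\log(dn)+2.\tag{2}$$
Hence $C(d,n,0)=\frac2d\log N+O(1)$. For example, for $d=n=10$ we have $\log N\approx33.2$, whereas the upper bound is about $15.3$. More generally,
$$C(d,n,W)=\log(n^2+W)+O(1),\qquad 0\le W\le N.\tag{3}$$

The upper bounds are proved in Appendix 1, with smooth, positive densities. The idea is that a lattice with $D$ degrees of freedom can cut through at most $D$ small balls in general position. If the input consists of such balls at every scale, most of the probability falls in balls that remain uncut. These bounds also hold for tangled lattices, and for any other definition of the regions by polynomial inequalities in $\mathbf v$ and $\mathbf w$, such as convex hulls or Voronoi regions. The lower bounds are explicit constructions and are given in Appendix 2.

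## 3 Consequences for Mutual Information Maximization

Let $\mathbf x$ be the response of a map to the clean signal, and $\mathbf y$ any other output. Their mutual information satisfies $F(\mathbf y,\mathbf x)\le I(\mathbf x)$. Appendix 1 provides a single non-atomic clean signal distribution for which, for all $n$ and $W$,
$$F(\mathbf y,\mathbf x)\le\log\big(d^2n^2+d\,2^dW\big)+2\tag{4}$$
whenever the lattice producing $\mathbf x$ has at most $W$ warped cells. This holds whatever the noise is, and however accurately the signal distribution has been recovered by deconvolution.

MER does not enforce convexity, so eq. (4) is a necessary condition on the maps it produces. For $d\ge3$, neither MER nor any other rule can stay within a bounded number of bits of $\log N$ on this input, as $N$ grows, without warping a positive fraction of all cells. The same holds for equiprobable neurons. Indeed, the activation probabilities $P(i)$ of Van Hulle (1997) are those of a neuron drawn at random from the vertices of the active region. Their entropy is at most $I(\mathbf x)+d$.

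One might hope that, for convex lattices, the loss disappears when a smooth density is fixed first and $N$ then grows. It need not even remain bounded. For $d\ge3$ and any function $a(n)=o(\log n)$, there is a fixed clean signal such that, after adding Gaussian noise of unit variance, every untangled convex lattice satisfies
$$I(\mathbf y)\le\log N-a(n)\tag{5}$$
for all large $n$ (Corollary 1).

## 4 Randomly Clustered Inputs

The distribution behind eq. (4) has structure at infinitely many scales. A much simpler one is almost as difficult.

Draw $K$ points independently and uniformly from $[0,1]^d$. Let the clean signal be one of these points, chosen uniformly, and add noise that is uniform on $[0,\sigma]^d$, with $0<\sigma\le1$. Let $\bar I(K,\sigma)$ be the supremum of the output entropy over untangled convex lattices, averaged over the draw of the points. In Appendix 3 we show that, uniformly in $K$ and $\sigma$,
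$$\bar I(K,\sigma)=\begin{cases}\log N+O(1)&\text{if }K\le n^2/8,\\ \log\min\{N,\ K(1+\sigma N)\}+O(1)&\text{if }K\ge n^2\log n.\end{cases}\tag{6}$$

Take $d\ge3$ and $\sigma\le1/N$. With up to $n^2/8$ clusters, the lattice can concentrate its cells on the clusters, however narrow they are, and it attains $d\log n-O(1)$ bits. With $\lceil n^2\log n\rceil$ clusters, it attains only $2\log n+\log\log n+O(1)$ bits. Thus a logarithmic factor in the number of clusters separates no loss from almost the worst possible loss.

Finally, we mention the limits of these results. They concern which maps exist, not the dynamics of MER. They rest on the exact flatness of faces, so a slightly bent face counts toward $W$. The difficult inputs are strongly clustered, and we claim no loss for, *e.g.*, a single Gaussian.

## Appendix 1: An input that is difficult for every lattice

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We use the following standard facts (see Bochnak *et al.*, 1998).

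- Quantifying over real variables preserves this property (Tarski-Seidenberg).
- A semialgebraic map does not increase dimension, and preserves it if the map is one-to-one.
- A semialgebraic set with a projection of dimension $\le a$ and fibers of dimension $\le b$ has dimension $\le a+b$.
- Closure preserves dimension, and the boundary of a semialgebraic subset of $\mathbb R^d$ has dimension $\le d-1$.

Let $L(n,W)$ be the semialgebraic set of all lattices, tangled or not, with at most $W$ warped cells. Put
$$D=D(n,W)=d^2n^2+d\,2^dW.$$
We write $e_1,\dots,e_d$ for the unit index vectors. A neuron with at most one non-zero index is an *axis neuron*. For $W=0$, the first proposition is the initial value principle of Doliwa and Santini (1997).

**Proposition 1:** $\dim L(n,W)\le D$.

*Proof:* Fix a set of at most $W$ exempt cells, and consider the lattices in which all other cells are convex. Since $L(n,W)$ is a finite union of such families, it suffices to map each family semialgebraically and one-to-one into $\mathbb R^D$.

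Record the weights of the axis neurons and of the vertices of the exempt cells. This takes at most $d^2n+d2^dW$ numbers. Every remaining neuron $i$ belongs to convex cells only.

If $i$ has exactly two non-zero indices $i_a,i_b$, then $\mathbf w_i$ lies in the plane through the affinely independent weights of $i-e_a$, $i-e_b$ and $i-e_a-e_b$. Record its two affine coordinates with respect to them. This takes at most $d(d-1)(n-1)^2\le d^2n(n-1)$ further numbers.

If $i$ has at least three non-zero indices, choose three of them. The unit 3-cube with top vertex $i$ in these directions is a face of a convex cell. Its three links at $\mathbf w_i$ are linearly independent, so the planes of its three 2-faces at $\mathbf w_i$ meet in $\mathbf w_i$ only. Each of these planes is spanned by three weights with a smaller index sum.

By induction on the index sum, the recorded numbers determine all weights. QED.

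Let $\Gamma(\mathbf w)$ be the union of the boundaries of the regions $H_j(\mathbf w)$. In Propositions 2 and 3, the only property of the regions that we use is that the sets $\{(\mathbf w,\mathbf v):\mathbf v\in H_j(\mathbf w)\}$ are semialgebraic. The next dimension count is akin to that of Sontag (1997).

**Proposition 2:** Let $Z(n,W)\subset(\mathbb R^d)^{D+1}$ consist of the $(D+1)$-tuples of points that all lie on $\Gamma(\mathbf w)$ for one and the same $\mathbf w\in L(n,W)$. Then $Z(n,W)$ is nowhere dense.

*Proof:* The set $\{(\mathbf w,\mathbf v^0,\dots,\mathbf v^D):\mathbf w\in L(n,W),\ \mathbf v^k\in\Gamma(\mathbf w)\ \forall k\}$ has dimension at most $D+(D+1)(d-1)=d(D+1)-1$. The same bound holds for its projection $Z(n,W)$ and for the closure of the latter. QED.

**Proposition 3:** There is a bounded, non-atomic random vector $\mathbf s\in\mathbb R^d$ such that, for all $n$ and $W$:

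(a) every lattice in $L(n,W)$ satisfies $I(\mathbf y(\mathbf s))\le\log D+2$;

(b) if $\mathbf z$ is an independent standard Gaussian vector, then
$$\limsup_{\sigma\to0}\ \sup_{\mathbf w\in L(n,W)}I(\mathbf y(\mathbf s+\sigma\mathbf z))\le\log D+2.$$

*Proof:* We construct a binary tree of closed balls. Level $t$ consists of $2^t$ disjoint balls of positive radius at most $2^{-t}$, two in the interior of each ball of level $t-1$. We require that
$$\Gamma(\mathbf w)\text{ meets at most }D(n,W)\text{ balls of level }t,\quad\forall n,W,\ \forall\mathbf w\in L(n,W).\tag{7}$$

Level 0 is the unit ball. At level $t$, eq. (7) is a restriction only for the finitely many pairs $(n,W)$ with $D(n,W)<2^t$. By Proposition 2, we can choose $2^t$ distinct centers, two inside each parent ball, such that for each of these pairs no $D+1$ distinct centers form a tuple in the closure of $Z(n,W)$. This is an open condition on the centers. Hence, sufficiently small radii give eq. (7).

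Let $\mathbf s$ be the limit point of a uniformly random branch of the tree. Each ball of level $t$ then has probability $2^{-t}$.

(a) Fix $\mathbf w$. Let $T$ be the first level at which the ball containing $\mathbf s$ misses $\Gamma(\mathbf w)$, and let $B$ be that ball. By eq. (7), $P(T>t)\le\min(1,D2^{-t})$, so $T$ is almost surely finite. The output is constant on $B$, because $B$ is connected and meets no boundary. A possible value of $B$ at level $t$ is taken with probability exactly $2^{-t}$, so the entropy of $B$ equals $\mathbb E\,T$. Writing $\lceil\log D\rceil=\log D+\delta$, with $0\le\delta<1$, we obtain
$$I(\mathbf y(\mathbf s))\le\mathbb E\,T\le\sum_{t\ge0}\min(1,D2^{-t})=\log D+\delta+2^{1-\delta}\le\log D+2.$$
The last step holds because $\delta+2^{1-\delta}$ is convex and equals 2 at $\delta=0$ and $\delta=1$.

(b) Fix a level $t$. Since $\mathbf s$ is interior to its ball of level $t$, the probability $\eta_t(\sigma)$ that $\mathbf s+\sigma\mathbf z$ leaves this ball tends to zero with $\sigma$. By eq. (7), for all $\mathbf w\in L(n,W)$,
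$$P\big(\mathbf y(\mathbf s+\sigma\mathbf z)\ne\mathbf y(\mathbf s)\big)\le D2^{-t}+\eta_t(\sigma).$$
The output takes at most $2^Q$ values. Letting first $\sigma\to0$ and then $t\to\infty$, Fano's inequality gives (b). QED.

Part (a) gives eq. (4). Part (b) gives the upper bounds in eqs. (2) and (3).

**Corollary 1:** Let $d\ge3$ and $a(n)=o(\log n)$. There is a clean signal such that, after adding $\mathbf z$, eq. (5) holds for all large $n$ and all untangled convex lattices.

*Proof:* Choose $6\le n_1<n_2<\dots$ such that $a(n)+2d+5\le2^{-k}\log n$ for all $n\ge n_k$. By Proposition 3(b), choose $\sigma_k>0$ such that $\mathbf s+\sigma_k\mathbf z$ yields at most $2\log(dn)+3$ bits in every convex lattice with $n\le n_{k+1}$. By scaling, the same is true of $\mathbf s/\sigma_k+\mathbf z$.

Let $\kappa$ be independent of $\mathbf s$ and $\mathbf z$, with $P(\kappa=k)=2^{-k}$ for $k\ge1$. Its entropy is 2 bits. Take $\mathbf s/\sigma_\kappa$ as the clean signal, and let $n_k\le n<n_{k+1}$. Given any value $\kappa\ge k$, the output entropy is at most $2\log(dn)+3$. Given any other value, it is at most $\log(Q+1)\le d\log n+d$, since the lattice is untangled. Hence,
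$$I(\mathbf y)\le2+I(\mathbf y\mid\kappa)\le d\log n-2^{1-k}(d-2)\log n+2d+5\le\log N-a(n).$$
QED.

## Appendix 2: Lattices that attain the limit

Put $m=n-3$, $r=\lfloor(m-1)/2\rfloor\ge1$ and $t_+=\max(t,0)$. A lattice with index set $\{0,\dots,m\}^a$ in $\mathbb R^a$ is *boxed* if its interpolation maps $[0,m]^a$ one-to-one onto an axis-parallel box, each face onto the corresponding face. We use three operations.

*Stacking.* Given a boxed convex lattice in $\mathbb R^a$, call a continuous function *adapted* if it is affine on each cell. Let $g_1<\dots<g_{m-1}$ be adapted, and set $g_0=-R$ and $g_m=R$, with $R$ large. The weights $(\mathbf w_i,g_k(\mathbf w_i))$ form a boxed convex lattice in $\mathbb R^{a+1}$. Its cells are the prisms $g_{k-1}\le v_{a+1}\le g_k$ over the old cells. Adapted functions remain adapted, and $v_{a+1}$ and $(v_{a+1}-g_k)_+$ are adapted as well.

*Adding a collar.* Extend a boxed lattice in $\mathbb R^d$ to the indices $\{-1,\dots,m+1\}^d$ by setting $\mathbf w_i=\mathbf w_{\pi(i)}+i-\pi(i)$, where $\pi$ clamps each index to $[0,m]$. The result has $n$ neurons per side. Each new cell is the product of a border face of an old cell with unit intervals perpendicular to the box, and is convex if the old cell is. In the overload regions, some of these intervals are replaced by outward rays. Hence the lattice is untangled, and the number of warped cells grows by a factor of at most $2^d$. We add a collar at the end of every construction.

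*Stretching.* Let $\mathbf e$ be a vector with first component 1, and let $J_1,J_2,\dots$ be finitely many disjoint intervals. Suppose that $t\mathbf e$ is interior to the cell $H_k$ for all $t\in J_k$, and that these cells are distinct. The linear map
$$T_\varepsilon\mathbf v=v_1\mathbf e+\varepsilon(0,v_2,\dots,v_d)$$
is invertible for $\varepsilon>0$, and $T_\varepsilon\mathbf v\to v_1\mathbf e$ as $\varepsilon\to0$. By Fatou's lemma,
$$\liminf_{\varepsilon\to0}P(\mathbf v\in T_\varepsilon^{-1}H_k)\ge P(v_1\in J_k).$$
Applying $T_\varepsilon^{-1}$ keeps a lattice convex and untangled. Entropy is continuous on a finite alphabet. Hence, to approach the entropy of an interval partition of $v_1$, it suffices to realize that partition along a line, apart from a set of arbitrarily small probability.

The next construction adapts the device of principal breakpoints, used by Daubechies *et al.* (2022) for rectifier networks. The additional difficulty here is that the stacked functions must remain ordered throughout the box.

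**Proposition 4:** For every input density, the supremum of $I(\mathbf y)$ over untangled convex lattices is at least $\log(d^2n^2/81)$.

*Proof:* Put $h=\lfloor d/2\rfloor$, $q=(d-h)(m-1)+1$ and $K_1=(hr+1)q$. Cut the real line into $K_1$ intervals that are equiprobable for $v_1$. Group them, from left to right, into blocks $j=0,\dots,hr$ of $q$ intervals each. Around each of the $hr$ points that separate blocks, remove a short closed interval containing no other cut point. We call it a *gap*. Label the cut points inside block $j$ as $z_{j,b,k}$, with $h<b\le d$ and $1\le k<m$, so that they increase with $k$.

Assign $r$ gaps to each direction $a\le h$. Form the product lattice on $[-R,R]^h$ whose inner levels in direction $a$ are the $2r$ endpoints of its gaps. If $m-1$ is odd, place the spare level inside one of these gaps. Let $a(\tau)$ be the direction to which the endpoint $\tau$ belongs.

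A continuous function that is affine on each block and each gap has a unique expansion $f(t)=c+c't+\sum_\tau c_\tau(t-\tau)_+$. We extend it to the adapted function
$$\hat f(\mathbf v)=c+c'v_1+\sum_\tau c_\tau\,(v_{a(\tau)}-\tau)_+.$$

Choose $\lambda_j>0$ growing so fast that $\lambda_j(z_{j,b,k+1}-z_{j,b,k})$ increases with $j$, for all $b$ and $k$. Let $f_{b,k}(t)=\lambda_j(z_{j,b,k}-t)$ on block $j$, and interpolate linearly across the gaps. Then $f_{b,k+1}-f_{b,k}$ is a positive constant plus a non-negative combination of the ramps $(t-\alpha)_+-(t-\beta)_+$, where $[\alpha,\beta]$ runs through the gaps. Both ends of a gap belong to the same direction, so the extension of each ramp is non-negative. Hence $\hat f_{b,1}<\dots<\hat f_{b,m-1}$ everywhere, and we can stack these functions in direction $b$, for $b=h+1,\dots,d$.

Let $\mathbf e$ consist of $h$ ones followed by zeros, so that $\hat f(t\mathbf e)=f(t)$. If $|t|<R$ and $t$ is neither in a gap nor a cut point, then $t\mathbf e$ is interior to a cell. The first $h$ indices of this cell identify the block $j$ of $t$. Its index in direction $b>h$ counts the points $z_{j,b,k}$ below $t$. Thus the $K_1$ intervals are realized by distinct cells. Shortening the gaps, increasing $R$ and stretching, we approach $\log K_1$.

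Finally, $h(d-h)\ge2d^2/9$, and $r(m-1)=\lfloor(n-4)/2\rfloor(n-4)\ge n^2/18$ for $n\ge6$. Therefore $K_1\ge d^2n^2/81$. QED.

Since $\log81<7$, this completes the proof of eq. (2). For warped lattices we use successive conditional quantiles, as in Rosenblatt (1952).

**Proposition 5:** Let $8^d\le W\le N$. For every input density, the supremum of $I(\mathbf y)$ over untangled lattices with at most $W$ warped cells is at least $\log W-3d-1$.

*Proof:* Let $(k_1,\dots,k_d)=(1,\dots,1,k,r,\dots,r)$, with $1\le k\le r$ in position $s$, and put $K_2=\prod_ak_a$. Cut $\mathbb R^d$ into $k_1$ equiprobable slabs along $v_1$, cut each slab into $k_2$ equiprobable parts along $v_2$, and so on. Replace each interval used at stage $a$ by a compact interval $[\alpha(j_1,\dots,j_a),\beta(j_1,\dots,j_a)]$ in its interior. This gives $K_2$ boxes with probabilities arbitrarily close to $1/K_2$.

We take
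$$\mathbf w_i=\big(f_1(i_1),\,f_2(i_1,i_2),\,\dots,\,f_d(i_1,\dots,i_d)\big),$$
where $f_a$ increases strictly from $-R$ to $R$ as $i_a$ goes from $0$ to $m$. The interpolation is then triangular, and each of its components increases strictly in its own variable. Hence the lattice is boxed.

Call a prefix $(i_1,\dots,i_{a-1})$ *used* if $1\le i_c\le2k_c$ for all $c<a$. For a used prefix, put $j_c=\lceil i_c/2\rceil$, and choose a sequence $f_a$ that depends only on $j_1,\dots,j_{a-1}$. For each $j_a\le k_a$, let it take the values $\alpha(j_1,\dots,j_a)$ and $\beta(j_1,\dots,j_a)$ at $i_a=2j_a-1$ and $i_a=2j_a$. This is possible since $2k_a\le m-1$. For any other prefix, take the sequence of the prefix $(1,\dots,1)$. Each of the $K_2$ boxes is now a cell.

For $a\le s$, $f_a$ depends on $i_a$ only. Hence, a cell is a rectangular box unless $(i_1,\dots,i_s)$ is used at one of its vertices. There are at most $m^{d-s}\prod_{c\le s}(2k_c+1)\le4^dK_2$ such cells, since $m\le4r$. With the collar, at most $8^dK_2$ cells are warped.

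The available values of $K_2$ run from $1$ to $r^d$, with consecutive ratios at most 2. Moreover, $r^d\ge(n/7)^d\ge W/8^d$. So one of these values lies between $W/(2\cdot8^d)$ and $W/8^d$. QED.

Propositions 4 and 5 together give the lower bound in eq. (3). The last construction uses composed sawtooth functions (*cf.* Telgarsky, 2015).

**Proposition 6:** Put $K_3=(r+1)m$. Suppose that the input has a density, and that $v_1$ is supported on at most $K_3$ intervals of a common length $\ell_0$, with disjoint interiors. Divide each interval into $m^{d-2}$ equal pieces, and let $P_j$ be the probabilities of the pieces. Then the supremum of $I(\mathbf y)$ over untangled convex lattices is at least $-\log\sum_jP_j^2$.

*Proof:* Add intervals of probability zero to obtain exactly $K_3$. Group them from left to right into $r+1$ blocks of $m$ intervals. Separate the blocks by $r$ short gaps, and build the lattice in direction 1 as in Proposition 4.

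Let $c_{j,1}<\dots<c_{j,m}$ be the centers of the intervals of block $j$, and put $z_{j,k}=(c_{j,k}+c_{j,k+1})/2$. On block $j$, define $g_k(t)=z_{j,k}-t$ and $f(t)=t-c_{j,1}$, and interpolate linearly across the gaps. The $g_k$ are ordered, and we stack them in direction 2. The function
$$u_2=\frac12+\frac1{\ell_0}\Big(f(v_1)+2\sum_{k=1}^{m-1}(-1)^k\big(v_2-g_k(v_1)\big)_+\Big)$$
is adapted. Along the first coordinate axis and outside the gaps, it equals $\frac12+(-1)^{k-1}(t-c_{j,k})/\ell_0$ on the $k$th interval of block $j$. This is an affine map of that interval onto $[0,1]$.

The sawtooth $\zeta(t)=mt+2m\sum_{k=1}^{m-1}(-1)^k(t-k/m)_+$ maps each interval $[(k-1)/m,k/m]$ affinely onto $[0,1]$. For $a=2,\dots,d-1$, stack the functions $k/m-u_a$ in direction $a+1$, and put $u_{a+1}=\zeta(v_{a+1}+u_a)$, which is again adapted. Along the axis, each step cuts every current piece into $m$ equal pieces, and $u_{a+1}$ maps each of these affinely onto $[0,1]$.

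Apart from the gaps, the final pieces are thus realized by distinct cells. By stretching, we approach $-\sum_jP_j\log P_j\ge-\log\sum_jP_j^2$. QED.

## Appendix 3: Random clusters

To treat clusters of a given width, we need a parametrization of low degree. Determinantal descriptions of lattices with planar faces are known (Bobenko and Schief, 2015). We give a direct proof of a version that has no exceptional convex lattices.

**Proposition 7:** There are rational functions of at most $2d^2n^2$ real parameters, one for each weight component, with numerators and denominators of degree at most $dn$, such that every convex lattice is obtained at a parameter value where no denominator vanishes.

*Proof:* Fix a convex lattice. Let $U$ be the space of functions on $A$ that agree, on each cell, with an affine function of the weight vector. We first show that restriction to the $d(n-1)+1$ axis neurons is an isomorphism.

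Every other neuron is the top vertex of a planar 2-face. By induction, the value at $i$ is therefore a linear combination of the values at axis neurons $\le i$ (componentwise). In particular, restriction is one-to-one.

Conversely, let axis values be given. Label each cell by its lowest vertex $j$. We define affine functions $\varphi_j$, in order of increasing index sum, so that neighboring cells agree on their common facet. It suffices to prescribe $\varphi_j$ at $j,j+e_1,\dots,j+e_d$, since their weights are affinely independent.

If such a vertex belongs to a preceding neighbor $j-e_a$, take the value of $\varphi_{j-e_a}$. If it also belongs to $j-e_b$, the two values coincide, since both equal that of $\varphi_{j-e_a-e_b}$. If it belongs to no preceding neighbor, it is an axis neuron, and we take the given value. Now $\varphi_j$ and $\varphi_{j-e_a}$ agree at $d$ affinely independent points of their common facet, and hence on all of it. The cells around a neuron are connected through facets containing it, so the $\varphi_j$ define an element of $U$.

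For $1\le k\le n-1$, let $f^+_{a,k}\in U$ equal 1 at $ke_a$ and 0 at the other axis neurons. It vanishes wherever $i_a<k$. On a cell between levels $k-1$ and $k$, it vanishes on the lower facet, and hence either at all upper vertices or at none. Neighboring cells of this layer share upper vertices. Therefore $f^+_{a,k}\ne0$ wherever $i_a=k$. Reversing direction $a$, we similarly obtain, for $0\le k\le n-2$, a function $f^-_{a,k}\in U$ that is zero wherever $i_a>k$ and non-zero wherever $i_a=k$.

Fix a neuron $i$. The $d(n-1)$ functions
$$f^+_{a,k}\ \ (k>i_a),\qquad f^-_{a,k}\ \ (k<i_a),\qquad a=1,\dots,d,$$
all vanish at $i$. Together with the constant 1, they form a basis of $U$. To see this, evaluate a vanishing linear combination first at $i$, and then at successive neurons along each lattice half-line leaving $i$. Each evaluation shows one more coefficient to be zero.

The function $j\mapsto w_{jc}$ belongs to $U$, and its coefficient of 1 in this basis is $w_{ic}$. By Cramer's rule, $w_{ic}$ is a quotient of two determinants of order $d(n-1)+1\le dn$, with non-zero denominator. Their entries are ones and axis values of the $f^\pm_{a,k}$ and of the $d$ coordinate functions. We take these at most $2dn\cdot dn$ values as the parameters. The resulting formulas do not depend on the lattice. QED.

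We also need the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995): $s\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables take at most $(8e\Delta s/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

**Proposition 8:** For all $K\ge1$ and $0<\sigma\le1$,
$$\bar I(K,\sigma)\le\log\big(K(1+\sigma N)\big)+O\Big(1+\frac{n^2\log n}{K}\Big).$$

*Proof:* Put $G=\lfloor1/\max(\sigma,1/N)\rfloor$, so that $G\le N$ and $\sigma\le1/G\le2(\sigma+1/N)$. Divide $[0,1]^d$ into $G^d$ boxes $\mathbf b+[0,1/G]^d$. If the $k$th signal point lies in the box with corner $\mathbf b_k$, its whole cluster lies in the enlarged box $\mathbf b_k+[0,2/G]^d$. The $\mathbf b_k$ are independent and uniformly distributed over the $G^d$ corners.

For an untangled convex lattice, let $\rho_{\mathbf w}(\mathbf b)$ be one plus the number of regions meeting the enlarged box at $\mathbf b$. Conditioning on the cluster gives
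$$I(\mathbf y)\le\log K+\frac1K\sum_{k=1}^K\log\rho_{\mathbf w}(\mathbf b_k).\tag{8}$$

We first bound the mean of $\rho_{\mathbf w}$. A hyperplane meets at most $(2d+1)G^{d-1}$ enlarged boxes, since it meets at most $2d+1$ in each row parallel to the axis on which its normal has the largest component in absolute value. The boundary of a region lies in at most $2d$ hyperplanes. An enlarged box is interior to at most one region. Hence, for some $c_d$ depending only on $d$,
$$\mathbb E\,\rho_{\mathbf w}(\mathbf b_1)\le2+2d(2d+1)\,Q/G\le c_d(1+\sigma N).\tag{9}$$

Next, we bound the size of the set $\mathcal R$ of all functions $\rho_{\mathbf w}$. Such a function is determined by at most $QN^d$ statements of the form "this region meets that enlarged box". Each statement involves the weights of a single cell. By Tarski-Seidenberg, it is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in these weights. Substitute the formulas of Proposition 7, and multiply by even powers of the denominators. We obtain $O(QN^d)$ polynomials of degree $O(n)$ in $O(n^2)$ variables, whose signs determine $\rho_{\mathbf w}$. Warren's theorem gives $\log|\mathcal R|=O(n^2\log n)$.

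By Jensen's inequality, independence and eq. (9),
$$\mathbb E\max_{\rho\in\mathcal R}\sum_k\log\rho(\mathbf b_k)\le\log\sum_{\rho\in\mathcal R}\big(\mathbb E\,\rho(\mathbf b_1)\big)^K\le\log|\mathcal R|+K\log\big(c_d(1+\sigma N)\big).$$
Inserting this into eq. (8) proves the claim. QED.

**Proposition 9:** For all $K\ge1$ and $0<\sigma\le1$, we have $\bar I(K,\sigma)\ge\log\min\{N,K(1+\sigma N)\}-O(1)$. If $K\le n^2/8$, then $\bar I(K,\sigma)\ge\log N-O(1)$.

*Proof:* We have $K_3\ge m^2/2\ge n^2/8$ and $M:=K_3m^{d-2}\ge N/2^{d+1}$.

Apply Proposition 6 to $K_3$ equal intervals tiling $[0,2]$. The pieces have length $\ell=2/M$. Now $\mathbb E\sum_jP_j^2$ is the probability that two independent inputs, drawn from the same random set of clusters, fall in the same piece. If they come from the same cluster, this probability is at most $\min(1,\ell/\sigma)$. Otherwise, their first components are independent with densities at most 1, and it is at most $\ell$. Hence,
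$$\mathbb E\sum_jP_j^2\le\ell+\frac{\min(1,\ell/\sigma)}K=O\Big(\frac1N+\frac1{K(1+\sigma N)}\Big).$$
Jensen's inequality gives the first claim. It also gives the second claim when $K\sigma\ge1$.

Suppose then that $K\le n^2/8$ and $K\sigma<1$. The density $f$ of $v_1$ is supported on $K$ intervals of length $\sigma$. Going from left to right, shift each interval to the right just enough to start no earlier than its shifted predecessor ends. The shifted intervals have disjoint interiors and still cover the support. Divide each into $\lfloor K_3/K\rfloor\ge K_3/(2K)$ equal parts, and apply Proposition 6. The pieces now have length $\ell\le2K\sigma/M$.

Separating equal and different clusters as before gives $\mathbb E\int f^2\le1/(K\sigma)+1\le2/(K\sigma)$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_jP_j^2\le\ell\ \mathbb E\!\int f^2\le4/M,$$
and Jensen's inequality again gives the claim. QED.

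Together with the bound $I(\mathbf y)\le\log(Q+1)=\log N+O(1)$ for untangled lattices, Propositions 8 and 9 prove eq. (6).
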